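# Linear Convergence of Orthant-Wise Passive Descent: A Counterexample, a Repair and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The orthant-wise passive descent algorithm (OPDA) trains $L_1$-regularized models with variance-reduced gradients and sign alignments. The main result of (Wangni 2017), Theorem 16, asserts a linear convergence rate for its first-order version. We show that **this theorem is false, so it has no proof as stated**. On a one-dimensional problem with two samples, the expected objective never falls below its initial value, for every admissible stepsize. Neither adding the symmetry assumption of that paper nor removing the gradient alignment restores the bound. We then repair the algorithm with one extra vector, while still forbidding any element to jump across zero. For the repaired algorithm we prove the claimed bound under the same hypotheses, with a smaller rate and a wider range of stepsizes. The proof adds two elementary inequalities and telescopes.

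## Introduction

Proximal methods are a standard way to train sparse models. Combined with the stochastic variance-reduced gradient (SVRG) (Johnson and Zhang 2013), they converge linearly on strongly convex problems (Xiao and Zhang 2014). The shortest proof of this fact that we know is in (Fareed and Lodhi 2026); see also (Allen-Zhu and Yuan 2016). It combines a variance bound with a descent inequality between consecutive iterates, and it does not treat sign alignments.

Orthant-wise methods, starting from OWL-QN (Andrew and Gao 2007), stop an element at zero when it tries to change sign. The stochastic method of (Chen et al. 2020) obtains convergence by combining such steps with ordinary proximal steps. OPDA (Wangni 2017) aligns every step, and its analysis adapts that of Xiao and Zhang. That analysis needs a conditionally unbiased direction, which the alignments do not provide.

Sign operations are known to cause such trouble elsewhere. (Karimireddy et al. 2019) give counterexamples for signSGD and repair it by error feedback, which saves the discarded part of an update for later use (Seide et al. 2014). Error feedback was combined with proximal SVRG for compressed communication in (Qian et al. 2021).

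In this paper we disprove the OPDA theorem and prove a corrected version. We know of no earlier correction. The repair is an instance of error feedback, and the proof borrows two further devices. We center gradients at the optimum and absorb their second moment by co-coercivity, as in (Defazio, Bach, and Lacoste-Julien 2014). We also pair the loss at one iterate with the regularizer at the next, as in (Duchi et al. 2010). What makes these devices work here is that setting an element to zero never increases the centered $L_1$ regularizer.

## Preliminaries

We minimize over $\mathbb R^D$ the function

$$P(x)=F(x)+R(x),\qquad F(x)=\frac1N\sum_{n=1}^N f_n(x),\qquad R(x)=\lambda\|x\|_1 .$$

Let $x_\star$ be the minimizer and $Q(x)=P(x)-P(x_\star)$.

**Assumption 1.** Every $f_n$ is twice differentiable, and $\mu I\preceq\nabla^2f_n\preceq LI$ with $\mu>0$.

Step $k$ draws a uniform mini-batch $S_k$, independently of the past. Write $f_{S_k}$ for its average loss. The SVRG direction with reference point $\tilde x$ is

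$$v_k=\nabla f_{S_k}(x_{k-1})-\nabla f_{S_k}(\tilde x)+\nabla F(\tilde x).\tag{1}$$

**Definition 2.** The following operators act element by element.

- The proximal operator is $\operatorname{prox}_{\eta R}(u)_i=\operatorname{sign}(u_i)\max(|u_i|-\eta\lambda,0)$.
- The passive alignment $\phi_i(u;y;\eta\lambda)$ is $0$ if $u_iy_i<0$, and is $\operatorname{prox}_{\eta R}(u)_i$ otherwise.
- The gradient alignment $\pi_i(v;y)$ is $v_i$ if $\operatorname{sign}(v_i)=\operatorname{sign}(y_i)$, and is $0$ otherwise.
- The pseudo-gradient $\Diamond_if(x)$ is the point of $\nabla_if(x)+\lambda\,\partial|x_i|$ nearest to zero.

**First-order OPDA (OPDA-FM).** Epoch $t$ starts from $x_0=\tilde x=\tilde x_t$ and performs, for $k=1,\dots,m$,

$$p_k=\pi\big(v_k;\Diamond f_{S_k}(x_{k-1})\big),\qquad x_k=\phi(x_{k-1}-\eta p_k;\,x_{k-1};\,\eta\lambda).\tag{2}$$

The next reference point is the average of $x_1,\dots,x_m$, or one of them chosen uniformly. Theorem 16 of (Wangni 2017) claims that Assumption 1 and $0<\eta<1/(6L)$ imply

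$$\mathbb E\,Q(\tilde x_t)\le\rho^t\,Q(\tilde x_0),\qquad \rho=\frac{2+8\mu L\eta^2(m+1)}{2\mu\eta(1-6L\eta)m}.\tag{3}$$

**Remark 1.** We follow the conventions of the text and proof of that paper. Its pseudocode has $-v_k$ in place of $v_k$, omits the restart at $\tilde x_t$, and includes $x_0$ in the choice of reference point. Part (a) below holds under each of these variations.

## The Proposed Algorithm

We first show why the algorithm has to change. Parts (b) and (c) exclude two natural attempts to save the claim.

**Proposition 3.** There are quadratic losses satisfying Assumption 1, with $\lambda>0$ and $|S_k|=1$, for each of the following statements.

**(a)** With $D=1$ and $N=2$, OPDA-FM satisfies $\mathbb E\,Q(\tilde x_t)\ge Q(\tilde x_0)>0$ for all $t$, all $m$ and all $0<\eta<1/L$. In particular, Eq.(3) is false.

**(b)** Eq.(3) fails for an admissible stepsize even though Assumption 15 of (Wangni 2017) holds. That is, at every point $x$ of the trajectory, each element is equally likely to be positive or negative, and $\mathbb E\,\nabla F(x)=0$.

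**(c)** Eq.(3) fails for an admissible stepsize even if $\pi$ is removed, so that $p_k=v_k$. This is the reading suggested by Remark 4 of that paper.

**Remark 2.** The original proof breaks at its Eqs.(53)–(54), which need the error of the aligned direction to have mean zero conditionally on $x_{k-1}$. In example (a), the conditional mean of that direction is $\nabla F(x_{k-1})/2$.

Our repair takes $p_k=v_k$ and keeps $\phi$. A second vector $z_k$ remembers the part of the step that $\phi$ cuts off.

---

**Algorithm 1** OPDA-FM with memory

**Input:** $\tilde x_0$, stepsize $\eta$, epoch length $m$. For $t=0,1,\dots$:

1. Set $x_0=z_0=\tilde x=\tilde x_t$ and compute $\nabla F(\tilde x)$.
2. For $k=1,\dots,m$, compute $v_k$ by Eq.(1) and set
$$z_k=\operatorname{prox}_{\eta R}(z_{k-1}-\eta v_k),\qquad x_k=\phi(z_{k-1}-\eta v_k;\,x_{k-1};\,\eta\lambda).$$
3. Let $\tilde x_{t+1}$ be the average of $x_1,\dots,x_m$, or one of them chosen uniformly.

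---

**Remark 3.** The method is still orthant-wise passive. Gradients are evaluated at the aligned points $x_k$, and $x_{k,i}\,x_{k-1,i}\ge0$ always holds. The extra cost is $\mathcal O(D)$ per step.

## Convergence Analysis

Put $g=\nabla F(x_\star)$ and $w_k=v_k-g$. Optimality of $x_\star$ means that $|g_i|\le\lambda$ for all $i$ and $g^\top x_\star=-R(x_\star)$. Hence $Q=h+r$, where

$$h(x)=F(x)-F(x_\star)-g^\top(x-x_\star),\qquad r(x)=\sum_{i}\big(\lambda|x_i|+g_ix_i\big).\tag{4}$$

Here $h(x)\ge\frac\mu2\|x-x_\star\|^2$, every summand of $r$ is nonnegative, and $r(x_\star)=0$. We use one lemma for each part. The first involves no probability, and the second involves no alignment.

**Lemma 4.** Let $V_k=\frac1{2\eta}\|z_k-x_\star\|^2+\frac1{4\eta}\|z_k-x_k\|^2$. Every step of Algorithm 1 satisfies

$$r(x_k)+w_k^\top(x_{k-1}-x_\star)-2\eta\|w_k\|^2\le V_{k-1}-V_k .$$

**Lemma 5.** Suppose Assumption 1 holds and $0<s<1$. With $\mathbb E_k$ the expectation over $S_k$ given the past,

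$$h(x_{k-1})\le\mathbb E_k\Big[w_k^\top(x_{k-1}-x_\star)-\frac s{2L}\|w_k\|^2\Big]+\frac s{1-s}\,h(\tilde x).$$

When $s=4L\eta$, all terms containing $w_k$ cancel in expectation between the two lemmas.

**Theorem 6.** Suppose Assumption 1 holds, $0<\eta<1/(4L)$ and $m\ge1$. For any mini-batch size, Algorithm 1 satisfies

$$\mathbb E\,Q(\tilde x_t)\le\bar\rho^{\,t}\,Q(\tilde x_0),\qquad \bar\rho=\frac1{\mu\eta m}+\frac{4L\eta(m+1)}{(1-4L\eta)m}.\tag{5}$$

If $\eta<1/(6L)$, then $\bar\rho<\rho$, so Eq.(3) holds for Algorithm 1.

**Corollary 7.** The choices $\eta=1/(20L)$ and $m=\lceil100L/\mu\rceil$ give $\bar\rho<1/2$. With $|S_k|=1$, the expected suboptimality is therefore reduced by a factor $\epsilon$ after $\mathcal O\big((N+L/\mu)\log(1/\epsilon)\big)$ gradient evaluations.

**Remark 4.** The proof needs no symmetry assumption. Unlike the arguments of (Xiao and Zhang 2014) and (Wangni 2017), it uses neither non-expansiveness nor an auxiliary full-gradient step. It also avoids the descent inequality between consecutive iterates, which those papers and (Fareed and Lodhi 2026) use. Smoothness enters only through Eq.(7) below.

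## Conclusion

The rate claimed for OPDA-FM does not hold, and the algorithm need not converge. After the gradient alignment is removed and the truncated part of each step is remembered, a stronger rate follows from two short lemmas. Theorem 6 concerns this repaired algorithm only. We make no claim about the quasi-Newton or nonconvex results of (Wangni 2017).

**Proof of Lemma 4.**

The vector $x_k$ is $z_k$ with some elements set to zero, so $r(x_k)\le r(z_k)$ by Eq.(4). Optimality of the proximal step says that $(z_{k-1}-z_k)/\eta-w_k\in\partial r(z_k)$. Since $r(x_\star)=0$, it follows that

$$
\begin{aligned}
r(x_k)+w_k^\top(z_k-x_\star)&\le\tfrac1\eta(z_{k-1}-z_k)^\top(z_k-x_\star)\\
&=\tfrac1{2\eta}\big(\|z_{k-1}-x_\star\|^2-\|z_k-x_\star\|^2-\|z_k-z_{k-1}\|^2\big).
\end{aligned}\tag{6}
$$

Let $e_k=z_k-x_k$ and $d=x_{k-1}-z_k$. If $e_{k,i}\ne0$, then $e_{k,i}=z_{k,i}$ and $z_{k,i}\,x_{k-1,i}<0$. Being nonzero, $x_{k-1,i}$ equals $z_{k-1,i}$, so $|e_{k,i}|\le|z_{k,i}-z_{k-1,i}|$. This proves the first of the bounds

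$$\|z_k-z_{k-1}\|^2\ge\|e_k\|^2,\qquad \|z_k-z_{k-1}\|^2\ge\tfrac12\|d\|^2-\|e_{k-1}\|^2 .$$

The second follows from $-d=e_{k-1}+(z_k-z_{k-1})$. Insert their average into Eq.(6) and add $w_k^\top d$ to both sides:

$$r(x_k)+w_k^\top(x_{k-1}-x_\star)\le V_{k-1}-V_k+w_k^\top d-\frac{\|d\|^2}{8\eta}\le V_{k-1}-V_k+2\eta\|w_k\|^2.\qquad\square$$

**Proof of Lemma 5.**

Fix $x$. The function $G(y)=f_{S_k}(y)-f_{S_k}(x)-\nabla f_{S_k}(x)^\top(y-x)$ is nonnegative and $L$-smooth, so

$$0\le G\big(y-\nabla G(y)/L\big)\le G(y)-\|\nabla G(y)\|^2/(2L).$$

Averaging over $S_k$ gives the standard co-coercivity inequality

$$\tfrac1{2L}\mathbb E_k\|\nabla f_{S_k}(y)-\nabla f_{S_k}(x)\|^2\le F(y)-F(x)-\nabla F(x)^\top(y-x).\tag{7}$$

Write $w_k=a-(b-\mathbb E_kb)$, where $a=\nabla f_{S_k}(x_{k-1})-\nabla f_{S_k}(x_\star)$ and $b=\nabla f_{S_k}(\tilde x)-\nabla f_{S_k}(x_\star)$. The squared norm is convex, and a variance is at most the second moment. Therefore

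$$s\,\mathbb E_k\|w_k\|^2\le\mathbb E_k\|a\|^2+\frac s{1-s}\,\mathbb E_k\|b\|^2.\tag{8}$$

Apply Eq.(7) with $(x,y)=(x_{k-1},x_\star)$ and with $(x,y)=(x_\star,\tilde x)$. Since $\mathbb E_kw_k=\nabla F(x_{k-1})-g$, we get

$$\tfrac1{2L}\mathbb E_k\|a\|^2\le(\mathbb E_kw_k)^\top(x_{k-1}-x_\star)-h(x_{k-1}),\qquad \tfrac1{2L}\mathbb E_k\|b\|^2\le h(\tilde x).$$

Substituting these into Eq.(8) proves the lemma. $\square$

**Proof of Theorem 6.**

Condition on the start of an epoch and, for the analysis only, run it for one extra step. With $s=4L\eta$, the two lemmas add up to

$$\mathbb E\,[h(x_{k-1})+r(x_k)]\le\mathbb E\,[V_{k-1}-V_k]+\frac s{1-s}\,h(\tilde x).$$

Sum over $k=1,\dots,m+1$ and drop the nonnegative terms $h(x_0)$, $r(x_{m+1})$ and $V_{m+1}$. Since $V_0=\|\tilde x-x_\star\|^2/(2\eta)\le h(\tilde x)/(\mu\eta)$,

$$\sum_{k=1}^m\mathbb E\,Q(x_k)\le\Big(\frac1{\mu\eta}+\frac{s(m+1)}{1-s}\Big)h(\tilde x)\le m\bar\rho\,Q(\tilde x).$$

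For either choice of reference point, the left side is at least $m\,\mathbb E\,Q(\tilde x_{t+1})$, because $Q$ is convex. Iterating over epochs gives Eq.(5). Finally, for $\eta<1/(6L)$,

$$\rho=\frac1{\mu\eta(1-6L\eta)m}+\frac{4L\eta(m+1)}{(1-6L\eta)m}$$

exceeds $\bar\rho$ term by term. $\square$

**Proof of Proposition 3(a).**

Take

$$f_1(x)=\tfrac12x^2,\qquad f_2(x)=\tfrac12(x-4)^2,\qquad\lambda=1,\qquad\tilde x_0=\tfrac12 .$$

Then $\mu=L=1$, $x_\star=1$, and $Q(x)=\frac12(1-x)^2$ for $x\ge0$. Let $x=x_{k-1}\in[0,1]$. For every sample and reference point, $v_k=x-2<0$.

- If sample 1 is drawn, then $\Diamond f_1(x)\ge0$. So $p_k=0$ and $x_k=\max(x-\eta,0)\le(1-\eta)x$.
- If sample 2 is drawn, then $\Diamond f_2(x)=x-3<0$. So $p_k=v_k$ and $x_k=(1-\eta)x+\eta$.

The iterates thus stay in $[0,1]$, and

$$\mathbb E\,x_k\le(1-\eta)\,\mathbb E\,x_{k-1}+\eta/2 .$$

This also holds with $-v_k$ in place of $v_k$, since then $0\le x_k\le(1-\eta)x$ for both samples. By induction, every iterate and every reference point has mean at most $1/2$, with or without restarts. Jensen's inequality gives

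$$\mathbb E\,Q(\tilde x_t)\ge\tfrac12(1-\mathbb E\,\tilde x_t)^2\ge\tfrac18=Q(\tilde x_0).$$

For $\eta=1/20$ and $m=100$ we have $\rho=4.02/7<1$, so Eq.(3) fails for every $t\ge1$. $\square$

**Proof of Proposition 3(b).**

Write $x=(a,b)$ and take

$$f_1=\tfrac12(5a^2-4ab+b^2),\qquad f_2=\tfrac12(a^2-4ab+5b^2),$$

with $\lambda=10^{-4}$, $\eta=10^{-3}$ and $m=10^6$. Both Hessians have eigenvalues $3\pm2\sqrt2$. We may therefore take $\mu=1/6$ and $L=6$, which gives $\rho<0.04$. Also $x_\star=0$ and $Q(x)\ge\frac12\|x\|^2$.

Start at $\pm(1,1)$ with a fair sign, so that $Q(\tilde x_0)=1+2\lambda$. The algorithm commutes with $x\mapsto-x$. Hence the law of the trajectory is symmetric, and Assumption 15 holds because $\nabla F$ is odd.

By symmetry, consider the start $(1,1)$. Suppose $a,b\ge c$ at some step of the first epoch, where $c\in[1/2,2/3]$. We claim that both elements of $x-\eta p_k$ are at least $c$. It suffices to treat the first element, in the case where $v_{k,1}$ is positive and is kept by $\pi$.

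- For sample 1, $v_{k,1}=5a-2b-2$, so $a-\eta v_{k,1}\ge c+\eta(2-3c)\ge c$.
- For sample 2, $v_{k,1}=a-2b+2$. It is kept only if $a-2b+\lambda>0$, which forces $a>1-\lambda$. Then $a-\eta v_{k,1}\ge(1-\eta)a-2\eta>2/3$.

The operator $\phi$ then subtracts $\eta\lambda$. By induction, both elements of $x_k$ are at least $2/3-k\eta\lambda>1/2$ for all $k\le m$. Thus $Q(\tilde x_1)\ge1/4>\rho\,Q(\tilde x_0)$ on every sample path. $\square$

**Proof of Proposition 3(c).**

Write $x=(a,b)$ and take $N=10^7$, $\lambda=1$, $\tilde x_0=0$, and

$$f_n=\tfrac12(a^2+b^2)+2a-10b\quad(n<N),\qquad f_N=f_1+\tfrac N2(a-b)^2 .$$

Then $\mu=1$, $L=2N+1$, $x_\star=(1,5)$ and $Q(\tilde x_0)=21$. Choose $\eta=10^{-3}/L$ and $m=10^6L$. This gives $\rho<0.006$ and $\rho\,Q(\tilde x_0)<0.13$.

All the gradients agree at $0$, so $v_k=\nabla f_{S_k}(x_{k-1})$ in the first epoch. If $a\le0$, a sample $n<N$ moves $a$ to $(1-\eta)a-\eta<0$. If $a<0$, then $\phi$ keeps the next value nonpositive for every sample. So $a$ can become positive only if sample $N$ is drawn at the first step or twice in a row. This event has probability at most $1/N+m/N^2<1/2$.

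Outside this event the first element of $\tilde x_1$ is nonpositive, and $Q(\tilde x_1)\ge\frac12\|\tilde x_1-x_\star\|^2\ge\frac12$. Hence $\mathbb E\,Q(\tilde x_1)\ge1/4>\rho\,Q(\tilde x_0)$. $\square$
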